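# Deterministic Truthful Incentives for k-Level Systems: Beyond the Factor 2, with Near-Optimal Additive Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—A platform with a fixed budget hires users with private costs for tasks at k levels of difficulty. Zhou, Wei, Wang and Yang showed that one fixed incentive per level obtains half of the full-information optimum OPT-VAR, and that fixed incentives can guarantee no more. Randomized mechanisms obtain the fraction 1−1/e in large markets. We show that randomization is unnecessary, and we do so against a stronger benchmark: the utility L of the best level-dependent price lotteries for the given instance. We construct a deterministic, truthful, budget-feasible mechanism with utility $L-O(k^{1/14}L^{13/14})$ that runs in polynomial time. It attains the optimal large-market ratio $e/(e-1)\approx1.582$ for indivisible tasks with arbitrary additive values. A second deterministic mechanism, which is not polynomial-time, loses only $O(\sqrt{kL\log(2+L)})$. For $k\ge2$, every truthful mechanism, even a randomized one, loses $\Omega(\sqrt{kL})$ on some instance.

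**Index Terms**—Incentivizing mechanism, budget feasibility, derandomization, hat guessing, sharing economy

## 1 Introduction

Sharing and crowdsourcing platforms pay users for small tasks, such as moving a bike to another station. The platform can see how difficult a task is, but not what it costs the user. It must choose payments that elicit honest behavior, respect a budget, and get as much work done as possible.

Zhou, Wei, Wang and Yang [1] model this as a system with k levels. They compare OPT-VAR, which pays each user her exact cost, with OPT-FIX, which uses one price per level. Their main result (Theorems 2 and 3 of [1]) is that OPT-VAR ≤ 2·OPT-FIX under a suitable division of the budget, and that the factor 2 is tight. That division is computed from the private costs.

The factor 2 can be beaten with random prices. In large markets the optimal ratio is $e/(e-1)$ [3], and a randomized mechanism can approach the best common price lottery on each instance [4]. For deterministic mechanisms and indivisible tasks, however, the best large-market ratio we know of is still 2 [2], [3]. These works also leave open how much utility truthfulness costs when k levels are priced separately.

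We address both questions. Let L be the utility of the best price lotteries, one per level, chosen with knowledge of all costs. It satisfies
$$L\ \ge\ \max\{\text{OPT-FIX},\ (1-1/e)\,\text{OPT-VAR}\}.$$
Our contributions are as follows.

- We give a deterministic polynomial-time mechanism, truthful and budget-feasible, with utility $L-O(k^{1/14}L^{13/14})$ on every instance (Theorem 1). This lowers the deterministic large-market ratio from 2 to the optimal $e/(e-1)$ (Corollary 1).
- Without the restriction on running time, we reduce the loss to $O(\sqrt{kL\log(2+L)})$ (Theorem 2).
- We show that a loss of $\sqrt{kL}/12$ is unavoidable, even for randomized mechanisms and even against OPT-FIX (Theorem 3).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the mechanism, leaving its offer rule open. Sections 5 and 6 supply the two offer rules, and Section 6 also proves the lower bound. Section 7 concludes.

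## 2 Related Works

### 2.1 Incentivizing Mechanisms

In [2], Singer introduces budget-feasible mechanisms and obtains a deterministic ratio of 2 for identical values. In [5], Gravin, Jin, Lu and Zhang obtain ratios 2 (randomized) and 3 (deterministic) for additive values without a large-market assumption. Like them, we begin with a pruning stage. In [6], Han and Lu obtain a deterministic ratio of 3.796 for monotone submodular values. Posted prices are studied with known priors in [7] and with random arrivals in [8].

Two works are closest to ours. In [3], Anari, Goel and Nikzad attain the fraction $1-1/e$ in large markets and prove it optimal. Their mechanism is deterministic for divisible items and randomized for indivisible ones. We use their price distribution, and their device of pricing a user after replacing her bid by the lowest one. In [4], Rubinstein and Zhao approach the best uniform mechanism on each instance with small costs, using random sampling and lotteries over two prices. Their benchmark corresponds to L with $k=1$. Both works rely on randomness to hire indivisible users.

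### 2.2 Derandomization and Hat Guessing

In [9], Aggarwal et al. derandomize auctions for selling goods by means of hat puzzles. Their general method takes exponential time and loses a constant factor. In [10], Ben-Zwi, Newman and Wolfovitz remove this factor with the Lovász local lemma, and give an efficient construction for two bid values. Section 6 uses the local lemma in their way. Our lower bound uses the familiar method of drawing bids so that all prices are equally good; compare [11].

Our efficient rule is inspired by covering-code strategies for hat games [12], in which players act specially near a sparse set of configurations. We stabilize lotteries by two standard methods, exponential weights [13] and strongly convex regularization [14].

The auctions in [9], [10] have no budget. Here the payments must respect a common constraint on every bid vector, although one changed bid may change everybody else's price.

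## 3 Preliminary

### 3.1 Motivation

Suppose s users have cost 0, another s have cost 1, and the budget is s. Then OPT-VAR is 2s and OPT-FIX is s. Offering the prices 0 and 1 with equal probability hires $3s/2$ users at total price s, in expectation.

A deterministic sequence of take-it-or-leave-it offers cannot imitate this lottery. An adversary assigns cost 1 to the first s users who are offered less than 1, and cost 0 to everyone else. Either s users decline, or every hire costs at least 1. In both cases at most s users are hired, while OPT-VAR is 2s.

We therefore collect sealed bids. Each user's offer is computed from the other bids, in such a way that the offers have nearly the statistics of a lottery on every bid vector.

### 3.2 System Model

There are n users and a budget $B>0$. User j has a public level $i(j)\in[k]$, a public value $v_j\in(0,1]$, and a private cost $c_j\ge0$. Her *rate* is $\rho_j=c_j/v_j$. Users are numbered so that each level is an interval.

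The utility of hiring S is $v(S)=\sum_{j\in S}v_j$. The setting of [1] has $v_j=1$. We assume no ordering of costs between levels. Since values are at most 1, a market is *large* when its optimum is large. All constants in $O(\cdot)$ are absolute.

**Definition 1.** *Admissible mechanism. A deterministic map from bids to a hired set and payments, such that truthful bidding is a dominant strategy, hired users receive at least their bids, and total payment never exceeds B.*

We use Myerson's characterization [15]. If a hired user stays hired whenever she lowers her bid, then paying her the supremum of her winning bids is truthful and covers her bid.

**Definition 2.** *OPT-VAR and OPT-FIX. OPT-VAR is the largest $v(S)$ with $\sum_{j\in S}c_j\le B$. OPT-FIX is the largest $v(S)$ for which there are rates $P_1,\dots,P_k$ with $\rho_j\le P_{i(j)}$ on S and $\sum_{j\in S}v_jP_{i(j)}\le B$.*

Thus OPT-FIX uses the best division of the budget. Let F be the fractional relaxation of OPT-VAR, so that $\text{OPT-VAR}\le F\le\text{OPT-VAR}+1$.

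**Definition 3.** *Lottery optimum. Let $N_i(p)$ be the total value of level-i users with rate at most p. Then*
$$L=\sup\Big\{\sum_i\int N_i(p)\,d\mu_i(p)\ :\ \sum_i\int pN_i(p)\,d\mu_i(p)\le B\Big\},$$
*where each $\mu_i$ is a measure on $[0,\infty)$ of mass at most 1.*

## 4 Mechanism and Analysis

We first compare the benchmarks. The bound $1-1/e$ below is due to [3]; we include a short proof.

**Lemma 1.** $\max\{\text{OPT-FIX},(1-1/e)F\}\le L\le F$. *In particular, $F\le2L$.*

*Proof.* The hiring probabilities of feasible lotteries form a fractional solution of cost at most B, so $L\le F$. A solution S of OPT-FIX is matched by putting mass $v(S\cap\text{level }i)/N_i(P_i)$ at $P_i$ for each level that meets S.

Let $\theta$ have density $1/(1-\theta)$ on $[0,1-1/e]$, and offer every user the rate $R\theta$. The expected payment is continuous in $R>0$ and runs from 0 to infinity. Choose R so that it equals B, and let U be the expected utility. For $x\ge0$ we have $\mathbb E[(1-\theta)\mathbf 1\{\theta\ge x\}]=(1-1/e-x)_+$. Hence
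$$U-\frac BR=\sum_jv_j\Big(1-\frac1e-\frac{\rho_j}R\Big)_+\ \ge\ \Big(1-\frac1e\Big)F-\frac BR,$$
where the inequality weights the terms by an optimal fractional solution. □

Algorithm 1 has three parameters: a positive nondecreasing function $\varphi$ on $(0,\infty)$, a grid size m, and an offer rule. The last two may depend on the surviving set A and on public data.

> **Algorithm 1: Deterministic k-level incentivizing mechanism**
>
> 1. **Prune.** Sort users by $(\rho_j,j)$. Let A be the longest prefix whose value V and largest rate $\rho^*$ satisfy $\rho^*\varphi(V)\le B$. If there is none, put $A=\emptyset$ and $V=0$. If $V<2k$, hire nobody.
> 2. **Round.** Put $p_r=rB/(m\varphi(V))$ for $r\in[m]$. The *class* $a_j$ of $j\in A$ is the least r with $\rho_j\le p_r$.
> 3. **Offer.** For each profile $b\in[m]^A$, the offer rule gives user j an index $r_j=r_j(b_{-j})\in[m]$ that does not depend on $b_j$. She *accepts* at b if $b_j\le r_j$. Her *price* is $v_jp_{r_j}$ and her *key* is $(r_j,j)$. Keys are ordered lexicographically.
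> 4. **Trim.** An accepting user is *covered* at b if the prices of all accepting users with keys up to hers sum to at most B. Hire j if she accepts at a and is covered at $(x,a_{-j})$ for every $x\le r_j(a_{-j})$.
> 5. **Pay** each hired user the supremum of her winning bids.

**Lemma 2.** *Algorithm 1 is admissible for every choice of parameters.*

*Proof.* Suppose $j\in A$ lowers her bid. Then A is still a prefix and its largest rate does not rise. Every longer prefix keeps its members and its last user. So A is unchanged, and hence so are the grid, the offer rule, $a_{-j}$ and $r_j$. The covering condition does not involve $a_j$, so a hired user stays hired.

The same argument shows that all winning bids of j produce the same A and $r_j$. She accepts at each of them, so her payment is at most her price. All hired users are covered at a. Applying this to the one with the largest key shows that their prices sum to at most B. □

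To measure utility, let $\mu=(\mu_1,\dots,\mu_k)$ be probability vectors on $[m]$. For a profile b, give the key $(r,j)$ the mass
$$w_{rj}=v_j\,\mu_{i(j)}(r)\,\mathbf 1\{r\ge b_j\}.$$
Let $M_{\mu,b}(t)$ be the total mass of keys up to t, and put
$$K(\mu,b)=\max\Big\{\sum z_{rj}\ :\ 0\le z_{rj}\le w_{rj},\ \sum p_rz_{rj}\le B\Big\}.$$
The function K is concave in $\mu$. One user carries mass at most 1, so changing one coordinate of b changes both $K(\mu,b)$ and $M_{\mu,b}(t)$ by at most 1. At the true profile a we have $K(\mu,a)\le F\le2L$. Write $K^*=\max_\mu K(\mu,a)$.

**Lemma 3.** *We have $L\le V+\varphi(V+1)$. If $V\ge2k$, then $\min\{V,\varphi(V)\}\le2L$ and*
$$K^*\ge\Big(1-\frac{\varphi(V+1)}V-\frac V{m\varphi(V)}\Big)L.\tag{1}$$

*Proof.* By maximality of A, all users outside A have rate greater than $B/\varphi(V+1)$. A fractional solution therefore takes value at most $\varphi(V+1)$ from them, which proves the first claim. Users in A have rate at most $B/\varphi(V)$, so $F\ge\min\{V,\varphi(V)\}$. This proves the second.

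For (1), assume $\varphi(V+1)<V$, since otherwise there is nothing to prove. Take feasible lotteries of utility U, of which $x\le\varphi(V+1)$ comes from outside A. Restricting them to A saves at least $\rho^*x$ in payments. With probability $\delta=x/V$, replace them by the offer $\rho^*$ to all of A. The expected payment is then at most B, and the utility is $(1-\delta)(U-x)+x\ge(1-\delta)U$.

Now lower all rates above $p_m$ to $p_m$ and round the others up to the grid, keeping the amount bought from each user. Place any missing probability mass arbitrarily. The amounts satisfy the box constraints defining K. They cost at most $B+Vp_1=B(1+\beta)$, where $\beta=V/(m\varphi(V))$. Dividing them by $1+\beta$ gives $K^*\ge(1-\delta-\beta)U$. Take the supremum over U. □

Let $X_b(t)$ be the total value of users who accept at b and have key at most t. Two profiles are *neighbors* if they differ in exactly one coordinate. The next lemma shows that trimming is cheap when these totals are stable, even if individual offers are not.

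**Lemma 4.** *Fix $\mu$ and write $M=M_{\mu,a}$ and $K=K(\mu,a)$. Suppose that*
$$|\min\{X_b(t),K\}-\min\{M(t),K\}|\le\Delta\tag{2}$$
*for every key t, for $b=a$ and for every neighbor b of a. Then Algorithm 1 has utility at least $K-3\Delta-1$.*

*Proof.* Assume $K>3\Delta$. Let $Q(z)$ be the rate $p_r$ of the first key t with $M(t)\ge z$, and define $Q_b(z)$ likewise from $X_b$. Buying mass in key order is cheapest, so $\int_0^KQ\le B$.

By (2), $Q_b(z)\le Q(z+\Delta)$ for $0<z\le K-\Delta$. The prices of users accepting at b with keys up to t sum to $\int_0^{X_b(t)}Q_b$. So an accepting user with key t is covered at b whenever $X_b(t)\le K-\Delta$.

Let j accept at a with key t, and suppose $X_a(t)<K-3\Delta$. Her key is also t at each $b=(x,a_{-j})$. Two applications of (2) give $X_b(t)<K-\Delta$, so she is hired. Finally, $X_a$ reaches at least $K-\Delta$ in steps of size at most 1. Such users therefore have total value at least $K-3\Delta-1$. □

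## 5 Polynomial-Time k-Level Mechanism

### 5.1 Balanced Labels

We first solve a hat puzzle. Each user sees the classes of the others and picks a label. Within every class, the labels should be almost uniform. For a set J of users, classes $b\in[m]^J$ and labels $u\in[m]^J$, define
$$D(b,u)=\sum_{x,y\in[m]}\Big|\sum_{j\in J:\,b_j=x}v_j\Big(\mathbf 1\{u_j=y\}-\frac1m\Big)\Big|.$$
Changing one user's label changes D by at most 2. Changing both her class and her label changes it by at most 4.

**Lemma 5.** *Let m be a power of two. There are labels $u_j(b_{-j})$, computable in time polynomial in m and the input size, such that $D(b,u(b))\le70\,m\,v(J)^{2/3}$ for every b.*

*Proof.* Put $N=|J|$ and $T=mN^{2/3}$. We first achieve $D\le9T$. Always $D\le2N$, and $D=0$ if $m=1$. So assume $2\le m\le N^{1/3}$.

*1) Default labels.* Let q be the power of two with $N\le q<2N$. Identify $[m]$ with an additive subgroup $\Gamma$ of the field $\mathbb F_q$. Fix an additive surjection $\psi:\mathbb F_q\to\Gamma$ and distinct elements $\alpha_j\in\mathbb F_q$. For a *seed* $\sigma\in\Gamma\times\mathbb F_q$, put
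$$\lambda_j(b,\sigma)=\sigma_1-b_j+\psi\big(\alpha_j(\sigma_2-\alpha_jb_j)\big).$$
The *syndrome* of b is the seed $S(b)=(\sum_jb_j,\sum_j\alpha_jb_j)$. The default label of j is $\lambda_j(b,S(b))$. It does not depend on $b_j$, because her own terms cancel. Call b *bad* if its default labels have $D>T+4$.

*2) Every profile has at most 2T bad neighbors.* Fix b and draw $\sigma$ uniformly. Given $\sigma_2$, each $\lambda_j$ is uniform. For $j\ne j'$, the difference $\lambda_j-\lambda_{j'}$ is a constant plus $\psi((\alpha_j-\alpha_{j'})\sigma_2)$, which is uniform and determined by $\sigma_2$. So the labels are uniform and pairwise independent.

The $m^2$ inner sums in D therefore have mean zero and total variance at most N. By Cauchy–Schwarz, $\mathbb E D^2\le m^2N$. By Markov's inequality, the number of seeds with $D(b,\lambda(b,\sigma))>T$ is at most
$$mq\cdot m^2N/T^2\le2T.$$

Let $b'$ be a bad neighbor of b, differing in coordinate j. The vectors $\lambda(b',S(b'))$ and $\lambda(b,S(b'))$ agree outside j, so $S(b')$ is one of the seeds just counted. Moreover, $S(b')-S(b)=(\delta,\alpha_j\delta)$ with $\delta=b'_j-b_j\ne0$, and this pair determines both $\delta$ and j. Distinct neighbors thus have distinct syndromes, which proves the claim.

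*3) Repair.* For each profile b, define a reference labeling $\bar u(b)$ as follows. Within each class, process users in index order, and give each the first label of least current total value. The totals within a class differ by at most 1, so $D(b,\bar u(b))\le m^2\le T$.

User j examines the m profiles $(x,b_{-j})$. If exactly one of them, say $b'$, is bad, she takes the label $\bar u_j(b')$. Otherwise she takes her default label. This rule does not use $b_j$.

By part 2, all but at most 2T users find no bad profile other than possibly b itself. These users all follow $\bar u(b)$ if b is bad, and all take default labels if it is not. Hence $D\le(T+4)+4T\le9T$.

*4) Small values.* For $g\ge0$, group the users with values in $(2^{-g-1},2^{-g}]$. Group g has at most $2^{g+1}v(J)$ members. Apply the construction to each group with its values multiplied by $2^g$. Then
$$D\le\sum_{g\ge0}2^{-g}\cdot9m\,(2^{g+1}v(J))^{2/3}\le70\,m\,v(J)^{2/3}.\qquad\square$$

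### 5.2 From Labels to Incentives

**Theorem 1.** *There is an admissible mechanism, running in polynomial time on rational inputs, whose utility on every k-level system is at least $L-O(k^{1/14}L^{13/14})$.*

*Proof.* Use Algorithm 1 with $\varphi(V)=\lceil k^{1/14}V^{13/14}\rceil$. If $V<2k$, then $L=O(k)$ by Lemma 3 and the bound is trivial. Otherwise put $\epsilon=(k/V)^{1/14}$, and let m be the largest power of two not exceeding $\epsilon^{-2}$. Then $km^7\le V$, and Lemma 3 gives
$$L=O(V),\qquad K^*\ge(1-O(\epsilon))L,\qquad1\le V/m\le2\epsilon^2V\le4\epsilon L.\tag{3}$$

*1) Stable lotteries.* Let $V_i$ be the value of level i within A, and ignore levels with $V_i=0$. For each profile b, let $\mu^b$ be the unique maximizer of
$$f_b(\mu)=K(\mu,b)-\frac1m\sum_iV_i\|\mu_i\|_2^2.$$
The penalty is at most $V/m$, so $K(\mu^a,a)\ge K^*-V/m$. Strong concavity gives
$$f_b(\mu^b)-f_b(\mu)\ge\frac1m\sum_iV_i\|\mu_i-\mu_i^b\|_2^2.$$
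If b differs from a in at most two coordinates, then $|f_a-f_b|\le2$. Adding the displayed inequalities for a and b gives $\sum_iV_i\|\mu_i^a-\mu_i^b\|_2^2\le2m$. Therefore
$$\|\mu_i^a-\mu_i^b\|_1\le d_i:=m\sqrt{2/V_i},\qquad\sum_iV_id_i\le m\sqrt{2kV}=O(V/m).\tag{4}$$

*2) Offer rule.* Cut each level of A into blocks of consecutive users, closing a block when its value reaches $V/m$. There are at most $m+k\le2km$ blocks, each of value at most $2V/m$. Apply Lemma 5 in each block. By concavity, on every profile the discrepancies of the blocks sum to at most
$$70m(2km)^{1/3}V^{2/3}=O(V/m).\tag{5}$$
At profile b, let $G_j$ be the distribution function of $\mu_{i(j)}^{(1,b_{-j})}$, with $G_j(0)=0$. Define $r_j$ as the least r with $G_j(r)\ge u_j/m$. It does not depend on $b_j$.

*3) Verification of (2).* Let b be a or a neighbor of a, and fix a key $t=(r_0,j_0)$. Set aside the block containing $j_0$, at an error of at most $2V/m$. In any other block, the condition $(r,j)\le t$ reads $r\le s$, for one $s\in\{r_0-1,r_0\}$ common to the block. A user j of class x in this block contributes to $X_b(t)$ exactly when
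$$G_j(x-1)<u_j/m\le G_j(s).$$

Let i be the block's level and G the distribution function of $\mu_i^a$. By (4), $|G_j-G|\le d_i$. So the set of labels for which j contributes contains $I_x^-$ and is contained in $I_x^+$, where
$$I_x^\pm=\{y\in[m]:\ G(x-1)\mp d_i<y/m\le G(s)\pm d_i\}.$$
These sets are the same for all class-x users of the block. Each $|I_x^\pm|/m$ is within $2d_i+1/m$ of $(G(s)-G(x-1))_+$.

If the block has value W, its contributions to $X_b(t)$ and to $M_{\mu^a,b}(t)$ thus differ by at most its discrepancy plus $W(2d_i+1/m)$. Summing over blocks, and using (4), (5) and $|M_{\mu^a,b}-M_{\mu^a,a}|\le1$, gives
$$|X_b(t)-M_{\mu^a,a}(t)|=O(V/m).$$
By Lemma 4 and (3), the utility is at least $K^*-O(V/m)\ge(1-O(\epsilon))L$. Since $L=O(V)$, we have $\epsilon=O((k/L)^{1/14})$.

*4) Time complexity.* We have $m\le n$, and trimming evaluates the offer rule at no more than nm profiles. Each offer requires Lemma 5 and one convex quadratic program in $(\mu,z)$, which is exactly solvable in polynomial time [16].

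A hired user's payment is the smaller of her price and the supremum of bids at which she survives pruning. She survives exactly when her rate times $\varphi$ of the value of the prefix ending at her is at most B. That supremum is therefore found by trying her n possible positions. □

## 6 Near-Optimal Additive Loss

We now replace the offer rule by one that is slower but much more accurate.

**Theorem 2.** *There is an admissible mechanism whose utility on every k-level system is at least $L-O\big(\sqrt{kL\ln(2+L)}\big)$.*

*Proof.* Use Algorithm 1 with $\varphi(V)=\sqrt V$ and $m=\lceil V\rceil$. Put $\Lambda=k\ln(2+L)$; this quantity is used only in the analysis. If $V<2k$, then $L=O(k)$ and the bound is trivial. We may also assume that $L/\Lambda$ exceeds a large constant. Lemma 3 gives $L/2\le V\le4L^2$ and $K^*\ge L-O(\sqrt L)$.

*1) A small family of lotteries.* Let $\Omega$ consist of the tuples $\omega$ in which each $\omega_i$ has at most two support points and entries that are multiples of $1/m$. Then $2\le|\Omega|\le(m+1)^{3k}$, so $\kappa:=\sqrt{\ln|\Omega|}=O(\sqrt\Lambda)$. Put $H(b)=\max_{\omega\in\Omega}K(\omega,b)$. We claim that $H(a)\ge K^*-2$.

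Take $(\mu,z)$ attaining $K^*$, and let $B_i$ be its spending on level i. Let $n_{ir}$ be the value of level-i users in A with class at most r. Consider the linear program
$$\max\Big\{\sum_rn_{ir}y_r\ :\ y\ge0,\ \sum_ry_r\le1,\ \sum_rp_rn_{ir}y_r\le B_i\Big\}.$$
The point $y_r=\sum_{j:\,i(j)=i}z_{rj}/n_{ir}$, with $0/0=0$, is feasible and has the utility that z obtains from level i. An optimal vertex has at most two positive entries. Round them down to multiples of $1/m$, which loses at most $2/m$ times the value of the level in A. Complete the result to a probability vector on at most two points. The amounts $z_{rj}=v_jy_r\mathbf 1\{r\ge a_j\}$, taken from the rounded y, prove the claim.

*2) Stable lotteries.* Put $h(\omega,b)=\sqrt{K(\omega,b)+H(b)}$. Let $\nu_b$ be the distribution on $\Omega$ proportional to $e^{\kappa h(\omega,b)}$, and let $\mu^b$ be the mean of $\omega$ under $\nu_b$. Write $H=H(a)$, so that $L/2\le H\le2L$.

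The entropy of $\nu_a$ is at most $\kappa^2$, which gives
$$\mathbb E_{\nu_a}h(\omega,a)\ge\max_\omega h(\omega,a)-\kappa=\sqrt{2H}-\kappa.$$
Also $H-K(\omega,a)\le2\sqrt{2H}\,\big(\sqrt{2H}-h(\omega,a)\big)$. By concavity of K,
$$K(\mu^a,a)\ge H-2\kappa\sqrt{2H}\ge L-O(\sqrt{\Lambda L}).\tag{6}$$

If b differs from a in at most two coordinates, then $h^2$ changes by at most 4, so h changes by at most $4/\sqrt H$. Hence, entry by entry,
$$e^{-\eta}\mu^a\le\mu^b\le e^\eta\mu^a,\qquad\eta=8\kappa/\sqrt H=O(\sqrt{\Lambda/L}),\quad \eta\le1.\tag{7}$$

*3) Offer rule.* Draw all table entries $r_j(b_{-j})$ independently, each with distribution $\mu_{i(j)}^{(1,b_{-j})}$. We show that one outcome is accurate at all profiles simultaneously.

Group the users by value as in part 4 of Lemma 5. Let a nonempty group g have $N_g\le2^{g+1}V$ members, and put $\tau_g=\ln(6N_g^2m^2)$. Its contribution Y to $X_b(t)$ is a sum of independent variables in $[0,2^{-g}]$. By Bernstein's inequality,
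$$|Y-\mathbb EY|\le\sqrt{2^{1-g}\tau_g\,\mathbb EY}+2^{-g}\tau_g\tag{8}$$
fails with probability at most $2e^{-\tau_g}$. The group has $N_gm$ keys. So the event $E_{g,b}$ that (8) fails for some t has probability at most $1/(3N_gm)$.

This event depends only on the entries $r_j(b_{-j})$ with j in group g. It shares entries with at most $N_g(m-1)$ other events. The local lemma [17] states that events of probability at most p, each mutually independent of all but d others, can be avoided simultaneously if $ep(d+1)\le1$. Here $ep(d+1)\le e/3$.

Different groups use disjoint entries, so some table satisfies (8) for all g, b and t. The offer rule is the lexicographically first such table. It depends only on A and public data. Below, expectations still refer to the random table.

*4) Verification of (2).* Since $\tau_g=O((g+1)\Lambda)$, summing (8) over g gives
$$|X_b(t)-\mathbb EX_b(t)|=O\Big(\sqrt{\Lambda\,\mathbb EX_b(t)}+\Lambda\Big).$$
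Let b be a or a neighbor of a, and write $M=M_{\mu^a,a}$ and $K=K(\mu^a,a)$. By (7),
$$e^{-\eta}(M(t)-1)\le\mathbb EX_b(t)\le e^\eta(M(t)+1).$$

Let $t_0$ be the first key with $M(t_0)\ge K$. For $t\le t_0$ we have $M(t)\le K+1\le2L+1$, so $|X_b(t)-M(t)|\le\Delta$ for some $\Delta=O(\sqrt{\Lambda L})$. For $t>t_0$, monotonicity gives $M(t)\ge K$ and $X_b(t)\ge K-\Delta$. Thus (2) holds, and Lemma 4 with (6) completes the proof. □

**Corollary 1.** *Let $\ell=\text{OPT-VAR}\ge2$. For any number of levels, an admissible mechanism obtains utility $(1-1/e)\ell-O(\sqrt{\ell\ln\ell})$, and a polynomial-time one obtains $(1-1/e)\ell-O(\ell^{13/14})$. The constant $1-1/e$ is optimal.*

*Proof.* Merge all levels and apply Theorems 1 and 2 with $k=1$. Lemma 1 gives $(1-1/e)\ell\le L\le\ell+1$. By [3, Section 6], no truthful, individually rational, budget-feasible mechanism guarantees a larger fraction as $\max_jv_j/\ell\to0$, even with randomization. □

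It remains to show that the loss in Theorem 2 has the right order in both k and L, up to the logarithm.

**Theorem 3.** *Let $k\ge2$, let s be a positive even integer, and put $B=(k-1)s$. Consider any randomized mechanism that is truthful, individually rational and budget-feasible in expectation. There is a k-level system with unit values and $B\le L\le3B/2$ on which its expected utility is at most*
$$\text{OPT-FIX}-\sqrt{kL}/12\ \le\ L-\sqrt{kL}/12.$$

*Proof.* Each of the first $k-1$ levels has s users, with costs drawn independently and uniformly from $\{0,1\}$. Level k has $B/2$ users of cost 2. There are $3B/2$ users, and price 1 hires B of them. So $B\le L\le3B/2$ for every draw.

*1) The mechanism.* Fix a user in the first $k-1$ levels and the costs of the others. Let $x_c$ and $\pi_c$ be her hiring probability and expected payment at cost c. Truthfulness and individual rationality give $\pi_0\ge\pi_1\ge x_1$. Her expected contribution to the utility minus half the payment is therefore
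$$\frac{x_0+x_1}2-\frac{\pi_0+\pi_1}4\le\frac{x_0}2\le\frac12.$$
For a user of level k, this contribution is at most 0. The expected total payment is at most B, so the utility averaged over all draws is at most $B/2+B/2=B$.

*2) The benchmark.* Let $Z_i$ be the number of zero costs in level $i<k$. Use price 0 there if $Z_i>s/2$, and price 1 otherwise. Each level priced at 0 frees s units of budget, which hire $s/2$ users of level k at price 2. Hence
$$\text{OPT-FIX}\ge B+\sum_{i<k}(Z_i-s/2)_+.$$
The variable $Y=2Z_i-s$ is symmetric, with $\mathbb EY^2=s$ and $\mathbb EY^4\le3s^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{s/3}$, so $\mathbb E(Z_i-s/2)_+=\mathbb E|Y|/4\ge\sqrt{s/48}$.

For some draw, the gap between OPT-FIX and the mechanism is thus at least $\sqrt{(k-1)B/48}$. Since $k-1\ge k/2$ and $B\ge2L/3$, this is at least $\sqrt{kL}/12$. □

For $k>2$, these instances need not satisfy the ordering of costs between levels assumed in [1]. The upper bounds hold with or without that assumption.

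## 7 Conclusion

In large k-level systems, deterministic truthful mechanisms can pass the factor 2 that limits fixed incentives. They approach the best level-dependent lotteries whenever $L/k\to\infty$, and they attain the optimal ratio $e/(e-1)$ in polynomial time. For $k\ge2$, the worst-case additive loss is of order $\sqrt{kL}$, up to a factor $\sqrt{\log L}$.

Our mechanisms use sealed bids. Section 3.1 shows that deterministic posted offers cannot pass the factor 2 on worst-case costs. We leave open whether the logarithmic factor can be removed, and whether the loss of Theorem 2 is attainable in polynomial time.
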